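\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[A short proof for the split equilibrium problem]{A short proof that uniqueness implies well-posedness for the split equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dey, Vetrivel and Xu showed that, under standard convexity and continuity assumptions, a finite-dimensional monotone split equilibrium problem is well-posed exactly when it has a unique solution. We give a short self-contained proof of their theorem. A single argument with nested closed convex sets replaces both the boundedness step and the cluster point step of the original proof. We also determine the domains on which the theorem remains true in arbitrary Hilbert spaces, which answers a question of the same authors.
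\end{abstract}

\maketitle

%======================================================================
\section{Introduction}
\label{Sec:1}

Well-posedness expresses the requirement that a point which almost solves a problem should be close to its solution. Following Tykhonov \cite{Ty}, one calls a minimization problem well-posed when it has just one minimizer and all minimizing sequences tend to it. For a lower semi-continuous convex function on a finite-dimensional space, it is classical that the first of these properties implies the second (see, for instance, \cite{DZ,Lu}). Lucchetti and Patrone \cite{LP} carried the notion over to variational inequalities; see also Lignola and Morgan \cite{LM}.

Both kinds of problem are instances of the equilibrium problem (EP) studied by Blum and Oettli \cite{BO}. Its data are a nonempty closed convex set $C$ in a real Hilbert space $H_1$ and a bifunction $f:C\times C\to\mathbb{R}$, and it asks for $x^*\in C$ with
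\begin{equation*}
f(x^*,p)\geq 0,\quad\forall p\in C.
\end{equation*}
The well-posedness of EPs was investigated by Fang, Hu and Huang \cite{FHH} and by Bianchi, Kassay and Pini \cite{BKP}.

The split equilibrium problem (SEP) couples two EPs. Take in addition a nonempty closed convex set $Q$ in a real Hilbert space $H_2$, a bifunction $g:Q\times Q\to\mathbb{R}$ and a bounded linear operator $A:H_1\to H_2$. The SEP asks for $(x^*,y^*)\in C\times Q$ with
\begin{equation}\label{SEP}
\begin{cases}
y^*=Ax^*,\\
f(x^*,p)\geq 0,\quad\forall p\in C,\\
g(y^*,q)\geq 0,\quad\forall q\in Q.
\end{cases}
\end{equation}

Dey, Vetrivel and Xu \cite{DVX} defined well-posedness for this problem. Their main result \cite[Theorem 4.1]{DVX} states that in finite dimensions, under the usual assumptions on $f$ and $g$, well-posedness is the same as unique solvability. Its proof has two stages. First, an approximate sequence is shown to be bounded: otherwise one rescales it, extracts a subsequence, passes to the limit in the conditions on $f$, $g$ and $A$, and obtains a second solution from a quoted lemma of Minty type. Then a further extraction and a further passage to the limit identify the cluster points of the sequence. Related equivalences for Levitin--Polyak well-posedness are due to Dey, Gibali and Reich \cite[Theorem 8]{DGR}, who treat perturbed SEPs, and to Dey and Reich \cite[Theorem 8]{DR}, who treat split multivalued variational inequalities with a bounded approximate solution set.

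In this paper we prove the theorem of \cite{DVX}, with its hypotheses unchanged, in one stage. We enclose the approximate solutions in nested closed convex sets whose only common point is the solution. Any sphere about the solution is missed by one of these sets, and that set must then lie inside the sphere. No boundedness step, rescaled sequence or subsequence is needed, and no result on equilibrium problems is quoted. The individual ingredients are classical and are credited in Remark \ref{Rem:credit}.

Section \ref{Sec:2} fixes the terminology for bifunctions, and Section \ref{Sec:3} recalls the definition of well-posedness. Section \ref{Sec:4} contains the proof, followed by an example and by the answer to the question in \cite[Section 5]{DVX} about infinite-dimensional spaces. Section \ref{Sec:5} sums up.

%======================================================================
\section{Preliminaries}
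\label{Sec:2}

Here $K$ is a nonempty closed convex subset of a real Hilbert space $H$.

\begin{definition}
A function $\varphi:K\to\mathbb{R}$ is \emph{lower semi-continuous} if $\varphi(x)\leq\liminf_{n\to\infty}\varphi(x_n)$ whenever $x_n\to x$ in $K$.
\end{definition}

Thus, if $\varphi$ is convex and lower semi-continuous, every sublevel set $\{x\in K:\varphi(x)\leq c\}$ is convex and closed in $H$.

\begin{definition}
A bifunction $h:K\times K\to\mathbb{R}$ is \emph{monotone} if
\begin{equation*}
h(p,x)\leq -h(x,p),\quad\forall x,p\in K,
\end{equation*}
and \emph{hemicontinuous} if
\begin{equation*}
\limsup_{t\to 0^+}h((1-t)x+tp,\,p)\leq h(x,p),\quad\forall x,p\in K.
\end{equation*}
\end{definition}

Beyond the definitions, the main proof uses two facts: spheres in a finite-dimensional space are compact, and a nested family of nonempty compact sets has a common point.

%======================================================================
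\section{Approximate Sequences and Well-Posedness}
\label{Sec:3}

The notions in this section are those of \cite{DVX}. We keep the data $C,Q,A,f,g$ of the SEP \eqref{SEP}, give $H_1\times H_2$ its usual Hilbert norm, and write $S\subset C\times Q$ for the set of solutions. For $\epsilon>0$, the \emph{approximate solution set} is
\begin{multline*}
S(\epsilon)=\{(x,y)\in C\times Q:\ \|y-Ax\|\leq\epsilon;\\
f(x,p)\geq-\epsilon,\ \forall p\in C;\quad g(y,q)\geq-\epsilon,\ \forall q\in Q\}.
\end{multline*}
Clearly $S\subset S(\epsilon)\subset S(\epsilon')$ for $0<\epsilon\leq\epsilon'$.

\begin{definition}
An \emph{approximate sequence} for the SEP \eqref{SEP} is a sequence $\{(x_n,y_n)\}$ such that $(x_n,y_n)\in S(\epsilon_n)$ for some positive numbers $\epsilon_n\to0$.
\end{definition}

\begin{definition}
The SEP \eqref{SEP} is \emph{well-posed} if it has exactly one solution and this solution is the norm limit of every approximate sequence.
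\end{definition}

%======================================================================
\section{Well-Posedness and Uniqueness of Solution}
\label{Sec:4}

We now state the theorem of Dey, Vetrivel and Xu and give the new proof in full.

\begin{theorem}[{\cite[Theorem 4.1]{DVX}}]\label{Thm:main}
Let $H_1$ and $H_2$ be finite-dimensional real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be linear. Suppose that each of the bifunctions $f:C\times C\to\mathbb{R}$ and $g:Q\times Q\to\mathbb{R}$ is hemicontinuous and
\begin{itemize}
\item[(i)] monotone;
\item[(ii)] convex in its second variable;
\item[(iii)] lower semi-continuous in its second variable;
\item[(iv)] nonnegative whenever its two arguments are equal.
\end{itemize}
Then the SEP \eqref{SEP} is well-posed if and only if it has exactly one solution.
\end{theorem}

\begin{proof}
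A well-posed problem has exactly one solution by definition. Conversely, let $S=\{u^*\}$. For $\epsilon>0$ put
\begin{multline*}
M(\epsilon)=\{(x,y)\in C\times Q:\ \|y-Ax\|\leq\epsilon;\\
f(p,x)\leq\epsilon,\ \forall p\in C;\quad g(q,y)\leq\epsilon,\ \forall q\in Q\}.
\end{multline*}
By (i), $u^*\in S(\epsilon)\subset M(\epsilon)$. By (ii) and (iii), $M(\epsilon)$ is an intersection of closed convex sublevel sets, so it is closed and convex.

The only point common to all the sets $M(\epsilon)$ is $u^*$. Indeed, such a point $(x,y)$ satisfies $y=Ax$, $f(\cdot,x)\leq0$ and $g(\cdot,y)\leq0$. For $p\in C$, $0<t<1$ and $p_t=(1-t)x+tp$, conditions (iv) and (ii) give
\begin{equation}\label{Minty}
0\leq f(p_t,p_t)\leq(1-t)f(p_t,x)+tf(p_t,p)\leq tf(p_t,p).
\end{equation}
Hence $f(p_t,p)\geq0$, and $f(x,p)\geq0$ by hemicontinuity. In the same way $g(y,q)\geq0$ for all $q\in Q$. So $(x,y)\in S=\{u^*\}$.

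Now let $r>0$ and $\Sigma=\{u\in H_1\times H_2:\|u-u^*\|=r\}$. The compact sets $M(\epsilon)\cap\Sigma$ are nested and have no common point, so
\begin{equation}\label{miss}
M(\epsilon)\cap\Sigma=\emptyset\quad\text{for some }\epsilon>0.
\end{equation}
This $M(\epsilon)$ is convex, contains the center of $\Sigma$ and misses $\Sigma$, so all its points are at distance less than $r$ from $u^*$. Every approximate sequence eventually lies in $S(\epsilon)\subset M(\epsilon)$. As $r$ was arbitrary, it converges to $u^*$.
\end{proof}

\begin{remark}\label{Rem:credit}
The computation \eqref{Minty} is Minty's device \cite{Mi}, in the form for bifunctions used by Blum and Oettli \cite{BO}. It proves the nontrivial half of the lemma quoted in \cite[Theorem 2.7]{DVX}. The function $x\mapsto\sup_{p\in C}f(p,x)$ behind the sets $M(\epsilon)$ is the familiar dual, or Minty, gap function; see Mastroeni \cite{Ma}. The last paragraph of the proof is a version for sets of the fact on convex minimization recalled in Section \ref{Sec:1}; compare also the results on limits of connected sets in \cite[Chapter 4]{RW}.

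The sphere of radius $1$ about $u^*$ is already implicit in the rescaling in \cite{DVX}, where it serves only to prove boundedness. Our saving comes from two changes. Allowing every radius gives convergence at once, so the second stage disappears. Working with the closed convex sets $M(\epsilon)$ removes the limit estimates of the first stage.
\end{remark}

The enclosing sets can be much larger than the approximate solution sets, as the next example shows.

\begin{example}
Take $H_1=H_2=C=Q=\mathbb{R}$, $A=I$, $f(x,p)=x(p-x)$ and $g=0$. The hypotheses of Theorem \ref{Thm:main} hold, $S=\{(0,0)\}$ and $S(\epsilon)=\{0\}\times[-\epsilon,\epsilon]$. Since $\sup_{p}p(x-p)=x^2/4$, we get
\begin{equation*}
M(\epsilon)=\{(x,y)\in\mathbb{R}^2:\ |x|\leq2\sqrt{\epsilon},\ |y-x|\leq\epsilon\}.
\end{equation*}
These parallelograms shrink to the solution as $\epsilon\to0$.
\end{example}

Dey, Vetrivel and Xu asked whether Theorem \ref{Thm:main} survives in infinite dimensions. Our proof uses the dimension only to obtain \eqref{miss}, and this leads to the following answer. Call $C$ \emph{boundedly compact} if each bounded sequence in $C$ has a norm convergent subsequence.

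\begin{theorem}\label{Thm:inf}
Let $H_1$ and $H_2$ be arbitrary real Hilbert spaces, and let $C\subset H_1$ be nonempty, closed and convex.
\begin{itemize}
\item[(a)] If $C$ is boundedly compact, then the conclusion of Theorem \ref{Thm:main} holds for every nonempty closed convex $Q\subset H_2$, every bounded linear $A$, and all hemicontinuous $f$ and $g$ satisfying \textup{(i)--(iv)}.
\item[(b)] If $C$ is not boundedly compact, then there is a continuous $f$ satisfying \textup{(i)--(iv)} such that the SEP \eqref{SEP} with $Q=H_2$, $A=0$ and $g=0$ has exactly one solution but is not well-posed.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Only \eqref{miss} needs a new justification. If it fails, choose $(x_n,y_n)\in M(1/n)\cap\Sigma$ for each $n$. The sequence $\{x_n\}$ is bounded, so $x_n\to x$ along a subsequence. Along the same subsequence $y_n\to Ax$, because $\|y_n-Ax_n\|\leq1/n$. The limit $(x,Ax)$ lies on $\Sigma$ and in each of the closed sets $M(\epsilon)$. This is impossible, since their only common point is $u^*$.

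(b) Choose a bounded sequence $\{x_n\}$ in $C$ with no norm convergent subsequence. After passing to a subsequence, it converges weakly to a point $x^*$, and $x^*\in C$ because closed convex sets are weakly closed. The closed linear span $L$ of the vectors $x_n-x^*$ is separable, and it is infinite-dimensional by the choice of $\{x_n\}$. Let $\{e_k\}_{k\geq1}$ be an orthonormal basis of $L$, and define
\begin{equation*}
\varphi(x)=\operatorname{dist}(x-x^*,L)+\sum_{k=1}^{\infty}2^{-k}\,|\langle x-x^*,e_k\rangle|.
\end{equation*}
The function $\varphi$ is convex, Lipschitz and nonnegative, and it vanishes exactly at $x^*$. Hence $f(x,p)=\varphi(p)-\varphi(x)$ is continuous and satisfies (i)--(iv), and $S=\{(x^*,0)\}$.

At $x=x_n$ the distance term is zero, while the $k$th term of the series tends to $0$ as $n\to\infty$ and is at most $2^{-k}\sup_m\|x_m-x^*\|$. Therefore $\varphi(x_n)\to0$. It follows that $\{(x_n,0)\}$ is an approximate sequence, with $\epsilon_n=\varphi(x_n)+1/n$, and it does not converge in norm.
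\end{proof}

\begin{remark}
Part (b) adapts a standard type of ill-posed convex minimization problem (cf.\ \cite{DZ,Lu}). Its model is $\varphi(\xi)=\sum_k2^{-k}|\xi_k|$ on $\ell^2$, for which the origin is the only minimizer and the unit coordinate vectors form a minimizing sequence.
\end{remark}

%======================================================================
\section{Conclusion}
\label{Sec:5}

The equivalence of well-posedness and unique solvability for the SEP \eqref{SEP} follows from one convexity inequality and the compactness of a sphere. The argument extends to an arbitrary Hilbert space $H_2$ as long as $C$ is boundedly compact, and in particular whenever $H_1$ is finite-dimensional. On every other nonempty closed convex set $C$, the equivalence fails for suitable data.

%======================================================================
\end{document}
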